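# A Square-Root Law for Mode-Conditioned Flow Matching on Curved Manifolds

Claude

*Autonomous unpublished manuscript*

| Source components | Least value of $1+L$ | Modes needed for $L=O(1)$ |
|---|---|---|
| Gaussian, fitted diagonal covariance (MM-FM default) | $1+m^{-1/k}\sigma^{-1}$ | $\sigma^{-k}$ |
| Gaussian, any diagonal covariance | $1+m^{-1/(2k)}\sigma^{-1/2}$ | $\sigma^{-k}$ |
| Gaussian, fitted full covariance | $1+m^{-2/k}\sigma^{-1}$ | $\sigma^{-k/2}$ |
| **Arbitrary** (attained by shrunken Gaussians) | $1+m^{-1/k}\sigma^{-1/2}$ | $\sigma^{-k/2}$ |

Table 1. Sharp orders of the peak stiffness $L$ of a mode-conditioned velocity field with $m$ modes, optimized over assignment rules (Theorem 3.1). The target has thickness $\sigma$ around curved manifolds of largest dimension $k$ (Assumption 1). Constants depend on the manifolds, their weights and the ambient dimension.

## Abstract

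Mixture-Modeling Flow Matching (MM-FM) pairs a mixture source with a mode-dependent coupling. Its theory controls the Lipschitz constant of the velocity when the target modes are convex, although its motivation is data near a union of manifolds. We determine what is achievable when the manifolds are curved. We study the linear path and measure a velocity field by its stiffness, the expected spectral radius of its Jacobian, which is at most its Lipschitz constant. Our targets have a fixed profile of thickness $\sigma$ around fixed closed manifolds that curve in every tangent direction and have largest dimension $k$. For mode-conditioned fields with $m$ modes, the least peak stiffness over all admissible sources and assignment rules has order $m^{-1/k}\sigma^{-1/2}$, up to an additive constant. A Gaussian mixture with shrunken covariances attains it. For $m\le\sigma^{-k/2}$, this improves on fitted diagonal covariances by a factor of order $\sigma^{-1/2}$. Bounded stiffness needs order $\sigma^{-k/2}$ modes, even after a change of time. The lower bound for arbitrary sources extends to unconditioned fields, with a loss determined by mode overlap. For general targets with finite entropy and variance, we show that mode-conditioned peak stiffness grows at least exponentially in the per-dimension fitting loss of a Cauchy mixture, with the best possible exponent.

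## 1. Introduction

Flow matching (FM) learns a velocity field that carries a source distribution to the data [2, 3]. Luo et al. [1] make this field simpler by fitting a Gaussian mixture model (GMM) to the data and pairing each data point with noise from its own component. Their Theorem 3.1 compares the resulting flow with that of one unimodal problem. Their Theorem 3.2 shows that a unimodal source can have an arbitrarily large Lipschitz constant.

The positive result assumes that the target consists of separated affine copies of one distribution with convex support. The method, however, is motivated by the union of manifolds hypothesis [4], and a thin neighborhood of a curved manifold is far from convex. There are several possible responses. One can use more modes, richer covariances, or source components that are themselves curved. This leads to our question: *how regular can the velocity be made with $m$ modes, if the source and the assignment rule are both free?*

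A lower bound cannot come from a mismatch between source and target, because the source may equal the target. The obstruction lies between the endpoints. Within a mode, the interpolation adds independent random vectors, and such sums do not stay on a curved set. We make this quantitative with an entropy inequality that removes the source from the problem.

The contributions are: (1) **proving** a lower bound for curved modes that holds for every admissible source and assignment; (2) **constructing** a GMM source that matches it for mode-conditioned fields, and finding the sharp rates for fitted and diagonal covariances (Table 1); (3) **extending** the lower bound to changes of time and, with a loss, to overlapping unconditioned modes; and (4) **bounding** stiffness from below by a mixture fitting loss, with no geometric assumption on the target.

## 2. Technical Background and Related Work

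### 2.1. Flow Matching with Mode Coupling

**Mode couplings.** Let $q$ be a target density on $\mathbb R^d$. An *$m$-mode coupling* draws $Z_1\sim q$, then a label $J\in[m]$ with probabilities $w_j(Z_1)$, then $Z_0\sim p_J$. Write $c_j=\mathbb P(J=j)$, discard labels with $c_j=0$, and set $q_j=w_jq/c_j$. Given $J=j$, the endpoints are independent with densities $p_j$ and $q_j$. The source is $p=\sum_jc_jp_j$.

We call a Gaussian source *fitted* if $p_j$ has the mean and covariance of $q_j$, or the mean and the diagonal of that covariance. A fixed point of population EM, with posterior assignments, is fitted. Diagonal covariances are the default in [1].

**Velocity fields.** On the linear path $Z_t=(1-t)Z_0+tZ_1$, the mode-conditioned and unconditioned fields are
$$u^j_t(z)=\mathbb E[Z_1-Z_0\mid Z_t=z,J=j],\qquad \bar u_t(z)=\mathbb E[Z_1-Z_0\mid Z_t=z].$$
Both are trained in [1], and the first gives the best reported FID. We measure overlap by
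$$\omega=\sup_t H(J\mid Z_t)\le\log m.$$
Under the separation assumption of [1], $\omega=0$ and the two fields agree along the path.

**Admissibility.** Throughout, the $p_j$ and $q_j$ have finite second moments and finite differential entropies. The field under discussion is assumed to have a version that is bounded and Lipschitz in $z$ on each compact subset of $(0,1)\times\mathbb R^d$. Nondegenerate Gaussian source components always give such a field.

### 2.2. Regularity of FM Models

**Source design.** Mixture sources also appear in [5–7]. Stéphanovitch [10] proves Lipschitz upper bounds for FM with Gaussian noise, and Zhou et al. [11] analyze sampling from non-Gaussian sources.

**Schedules.** A change of time can greatly reduce a Lipschitz constant [12, 13]. Rescaling a Gaussian component is equivalent to a time shift together with a spatial rescaling [7]. We therefore also treat a quantity that is invariant under changes of time.

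### 2.3. Similar but Different Works

Salmona et al. [8] prove Lipschitz lower bounds for maps from a Gaussian to a multimodal target. Cornish et al. [9] obtain obstructions from supports of different topology. Both constrain the endpoint map, so they give nothing when $p=q$ is allowed. Tsimpos et al. [14] rule out exactly straight flows for classes of multimodal problems with independent endpoints. We know of no earlier rate in $m$ and $\sigma$ that is optimal over sources.

Several ingredients are classical. Lemma 6.2 is an instance of the Kaimanovich–Vershik inequality [16], in its form for differential entropy [17]. That curvature forces large sumsets is a familiar principle [18]. Approximation of a manifold by plates of width $r$ and thickness $r^2$ is standard in local PCA [19]. Sec. 6.5 uses the Cauchy scatter estimator [20] and an entropic argument in the spirit of Ball's Loomis–Whitney inequality [21].

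## 3. Method

### 3.1. Curved Modes

**Assumption 1.** *Let $M\subset\mathbb R^d$ be a disjoint union of finitely many compact $C^2$ submanifolds $M_i$ without boundary, of dimensions between $1$ and $d-1$. Let $M_1$ have the largest dimension $k$.*

1. *The second fundamental form satisfies $\mathrm{II}_x(v,v)\ne0$ for every $x\in M$ and every nonzero tangent vector $v$.*
2. *The target is $q=\sum_i\alpha_iq^{(i)}$, with fixed weights $\alpha_i>0$ and probability densities*
$$q^{(i)}(z)\propto\big(1-\operatorname{dist}(z,M_i)/\sigma\big)_+^2 .$$
*The thickness $\sigma$ is smaller than a constant $\sigma_0\le1$ depending on $M$ and the weights.*

The first item holds for every submanifold of a sphere, so it covers features normalized to constant length. The profile in the second item matters only for the upper bounds. The lower bounds use only that $q$ is supported within distance $\sigma$ of $M$, and has mass at least $\alpha_1$ and density $O(\sigma^{k-d})$ near $M_1$.

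Unless called absolute, the constants $c,C>0$ and those hidden in $\asymp$ depend on $M$, the weights and $d$. They never depend on $m$, $\sigma$ or the coupling. Put
$$\kappa_1=m^{-1/k}/\sigma,\qquad \kappa_2=m^{-2/k}/\sigma .$$
When $M_1$ is cut into $m$ comparable pieces, these compare the width of a piece, and its deviation from flatness, with the thickness of the data.

### 3.2. A Shrunken Mixture Source

**Algorithm 1.** The inputs are $m$ and a covariance type, $\nu=1$ for diagonal or $\nu=2$ for full.

1. **Cover.** Set $r=\max(C_*m^{-1/k},\sigma^{1/\nu})$ and take a maximal $r$-separated set $\{x_j\}\subset M$. The constant $C_*$ is large enough that there are at most $m$ points.
2. **Assign.** Set $\psi_j(z)=(1-|z-x_j|/(3r))_+$ and $w_j=\psi_j^2/\sum_i\psi_i^2$.
3. **Fit.** Let $\mu_j$ be the mean of $q_j$, and let $\widehat\Sigma_j$ be its diagonal or full covariance.
4. **Shrink.** Use $p_j=\mathcal N(\mu_j,\widehat\Sigma_j/\beta)$, where $\beta=r^\nu/\sigma\asymp1+\kappa_\nu$.

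A narrow source forces fast expansion near $t=0$. A wide one forces fast contraction near $t=1$. The last step balances these two costs.

### 3.3. Theoretical Analysis

Let $\varrho$ denote spectral radius, and define the *stiffness*
$$\ell_t=\mathbb E\,\varrho\big(\nabla u_t^J(Z_t)\big).$$
We use two summaries of it:

1. the *peak stiffness* $L=\operatorname{ess\,sup}_t\ell_t$;
2. the *total stiffness* $\Lambda=\int_0^1\ell_t\,dt$.

Reparametrizing $[0,1]$ preserves $\Lambda$, so the peak stiffness under any reparametrization is at least $\Lambda$. We write $\bar\ell_t,\bar L,\bar\Lambda$ for the same quantities computed from $\bar u$.

Every lower bound on stiffness is a lower bound on the Lipschitz constant. For a Gaussian component, the spectral radius equals the operator norm in coordinates that whiten that component (Lemma 6.5). We average over $Z_t$ because the worst-case constant can be degenerate even in the setting of [1]. For uniform modes, its time integral is infinite for every source (Proposition 6.6).

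**Theorem 3.1.** *Let Assumption 1 hold and let $m\ge1$. The infimum of $1+L$ over admissible $m$-mode couplings is*

1. *$\asymp1+\sqrt{\kappa_2}$ for arbitrary source components;*
2. *$\asymp1+\sqrt{\kappa_1}$ for Gaussian components with diagonal covariances;*
3. *$\asymp1+\kappa_2$ for fitted full covariances, and $\asymp1+\kappa_1$ for fitted diagonal covariances.*

*Algorithm 1 attains the first two rates. Without its last step, it attains the rates in item 3. The perfectly matched source $p_j=q_j$ has $1+L\ge c\kappa_2$ for every assignment.*

Thus no choice of non-Gaussian components improves on a GMM by more than a constant factor in $1+L$. The next result treats changes of time and unconditioned fields.

**Theorem 3.2.** *Let Assumption 1 hold.*

1. *The infimum of $1+\Lambda$ over admissible $m$-mode couplings is $\asymp1+\log_+\kappa_2$.*
2. *For every admissible $m$-mode coupling, the unconditioned field satisfies*
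$$1+\bar L\ge c\,e^{-C\omega}\sqrt{\kappa_2},\qquad \bar\Lambda\ge c\log_+\kappa_2-C(1+\omega).$$

With bounded overlap, the lower bounds for arbitrary sources therefore keep their order. With arbitrary overlap, $\omega\le\log m$ shows that bounded $\bar\Lambda$ still requires a number of modes polynomial in $1/\sigma$.

Finally, we drop Assumption 1. For positive definite $A$, the elliptical Cauchy density is
$$g_{\mu,A}(z)=\gamma_d\det A\,\big(1+|A(z-\mu)|^2\big)^{-(d+1)/2},\qquad \gamma_d=\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}}.$$
Define the per-dimension *fitting loss* $D_m(q)=\frac1d\inf_g\mathrm{KL}(q\|g)$, where $g$ ranges over mixtures of $m$ such densities.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every admissible $m$-mode coupling, in every dimension, satisfies*
$$1+L\ \ge\ \frac c{\sqrt d}\,\exp\!\Big(\frac{D_m(q)+D_m(p)}2\Big).$$
*The same holds for $\bar L$ when $\omega=0$. The coefficient $1/2$ of $D_m(q)$ cannot be increased, already for $d=m=1$.*

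All proofs are in Sec. 6.

## 4. Implications for MM-FM

**The available improvement.** Under Assumption 1 and for $m\le\sigma^{-k/2}$, the first and last rows of Table 1 differ by a factor of order $\sigma^{-1/2}$. This much can be gained over the best fitted diagonal design, and no source or assignment gains more.

**More modes than clusters.** Luo et al. observe continued gains when $m$ exceeds the number of classes. In our model, even one connected manifold needs order $\sigma^{-k/2}$ modes before the stiffness becomes bounded. With diagonal covariances it needs the square of that number.

**Closeness to the target.** When $\kappa_2$ is large, the perfect source $p_j=q_j$ has peak stiffness at least of order $\kappa_2$, while the optimum has order $\sqrt{\kappa_2}$. Bringing the source closer to the target can make the field stiffer.

**Fitting loss.** Mixture fitting loss is used as a proxy for target complexity in [1, 15]. Theorem 3.3 turns a heavy-tailed version of this proxy into a lower bound, even for sources outside the fitted family.

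## 5. Conclusion

For curved modes satisfying Assumption 1, we have found the optimal peak and total stiffness of mode-conditioned flow matching, up to constants. Shrunken Gaussian mixtures attain both.

The results concern exact population fields and make no prediction about FID. The upper bounds control stiffness and do not bound the worst-case Euclidean Lipschitz constant. They also use the assignment of Algorithm 1, which need not be a GMM posterior. The sharp dependence on $m$ for unconditioned fields remains open.

## 6. Proofs

Write $Y=Z_0$ and $X=Z_1$. Let $X'$ be a further sample from $q_J$, independent of $X,Y$ given $J$. With $h$ denoting differential entropy, define
$$\begin{aligned}
a(s)&=h(Y+sX\mid J)-h(Y\mid J)=I(X;Y+sX\mid J),\\
b(s)&=h(X+sY\mid J)-h(X\mid J)=I(Y;X+sY\mid J),\\
\Phi(\tau)&=h(X+\tau X'\mid J)-h(X\mid J)=I(X';X+\tau X'\mid J).
\end{aligned}$$
All are finite by admissibility. The function $\Phi$ does not involve the source.

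### 6.1. Removing the Source

**Lemma 6.1.** *For $s>0$ and $t=s/(1+s)$,*
$$a(s)\le ds+d\int_0^t\ell_r\,dr,\qquad b(s)\le ds+d\int_{1-t}^1\ell_r\,dr .$$
*In particular, $a(s),b(s)\le d(1+L)s$. The same bounds hold for the unconditioned field after adding $\omega$ to each right-hand side.*

*Proof.* We may assume that the integral in question is finite. Fix a mode, and let $\rho_t$ and $u_t$ be its density and velocity. They solve the continuity equation, and $\mathbb E|u_t(Z_t)|\le\mathbb E|X-Y|$.

A weakly continuous solution whose velocity is integrable, locally bounded and locally Lipschitz is transported by the characteristic flow [22, Proposition 8.1.8]. On $[\varepsilon,t]\subset(0,1)$, Liouville's formula shows that $\log\rho$ changes by $-\int\operatorname{div}u$ along almost every characteristic. Taking expectations and using $|\operatorname{tr}A|\le d\varrho(A)$ gives
$$h(Z_t\mid J)\le h(Z_\varepsilon\mid J)+d\int_\varepsilon^t\ell_r\,dr .$$

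Entropy equals cross-entropy against the standard Gaussian minus relative entropy. Second moments converge as $\varepsilon\to0$, and relative entropy is weakly lower semicontinuous. Hence $\limsup_{\varepsilon\to0}h(Z_\varepsilon\mid J)\le h(Y\mid J)$. The bound on $a$ now follows from $Y+sX=(1+s)Z_t$ and $\log(1+s)\le s$. Reversing time gives the bound on $b$.

For $\bar u$, the same argument bounds $h(Z_t)-h(Z_0)$. It remains to use
$$h(Z_t\mid J)-h(Z_0\mid J)=h(Z_t)-h(Z_0)+H(J\mid Z_t)-H(J\mid Z_0)$$
and its time reversal. ∎

**Lemma 6.2.** *For all $s,s'>0$, $\Phi(ss')\le a(s)+b(s')$.*

*Proof.* Condition on $J$ throughout. Adding independent noise increases entropy, and mutual information obeys data processing. Therefore
$$\begin{aligned}
h(X+ss'X')&\le h(X+s'Y+ss'X')\\
&=h(X+s'Y)+I\big(X';X+s'(Y+sX')\big)\\
&\le h(X+s'Y)+I(X';Y+sX').
\end{aligned}$$
Subtract $h(X)$. ∎

The square root in our results comes from the product $ss'$.

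### 6.2. Curvature Forces Entropy Growth

Let $T$ and $T_1$ be the closed $\sigma$-neighborhoods of $M$ and $M_1$, and put $\alpha=\alpha_1$. For $z\in T$, let $N_z$ be the orthogonal projector onto the normal space at the nearest point of $M$. There are constants $C_0,\rho_0$ such that, for all $z,z'\in T$,
$$|N_z(z'-z)|\le C_0(\sigma+|z'-z|^2),\qquad \|N_z-N_{z'}\|\le C_0(\sigma+|z'-z|),\tag{6.1}$$
$$|z'-z|^2\le C_0\big(\sigma+|N_z(z'-z)|\big)\quad\text{if }|z'-z|\le\rho_0.\tag{6.2}$$

To see this, take nearby $x,x'\in M$ and let $v$ be the tangential part of $x'-x$. Taylor's formula gives $N_x(x'-x)=\frac12\mathrm{II}_x(v,v)+o(|v|^2)$ uniformly, and $|\mathrm{II}_x(v,v)|\asymp|v|^2$ by compactness. The map $x\mapsto N_x$ is $C^1$. For distant points, (6.1) is immediate. Passing from $M$ to $T$ costs $O(\sigma)$.

We take $\rho_0$ smaller than the distance between distinct tubes. Since $q\le C\sigma^{k-d}$ on $T_1$, we also have
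$$q\big(T_1\cap B(z,\rho)\big)\le C\rho^k\qquad(z\in\mathbb R^d,\ \rho>0).\tag{6.3}$$

**Lemma 6.3.** *There are constants $c_1,C_1>0$ and $\tau_0\in(0,1]$ such that, for every assignment to $m$ modes,*
$$\Phi(\tau)\ge c_1\log_+(\tau\kappa_2/C_1)\qquad(0<\tau\le\tau_0).$$

*Proof.* The idea is that a bounded number of observations of the form $X+\tau X'$ locate $X'$ to within $O(\sqrt{\sigma/\tau})$.

*Step 1: information in the observations.* Set $D=d^2$ and $n=\lceil4D/\alpha\rceil$. Given $J$, draw $X_0,\dots,X_n$ independently from $q_J$. Put $W_i=X_i+\tau X_0$ and $W=(W_1,\dots,W_n)$.

Fix a grid of cubes of diameter $\rho_0$. At most a constant number $m_0$ of them meet $T$. Let $Q$ be the cube containing $X_0$. Since $Q$ is a function of $X_0$, and the $W_i$ are independent given $(J,X_0)$,
$$I(X_0;W\mid J,Q)\le I(X_0;W\mid J)\le n\Phi(\tau).$$
The law of $X_0$ given $(J,Q,W)$ is concentrated on
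$$S=\{x\in T\cap Q:\ W_i-\tau x\in T\text{ for all }i\}.$$
Let $P_{J,Q}$ be the law of $X_0$ given $(J,Q)$. Any law concentrated on $S$ has relative entropy at least $-\log P_{J,Q}(S)$ with respect to $P_{J,Q}$. Thus
$$n\Phi(\tau)\ge\mathbb E\big[-\log P_{J,Q}(S)\big].\tag{6.4}$$
The integrand is nonnegative.

*Step 2: a good event.* Consider three conditions:

- (i) $N_{X_0}=\sum_{i=1}^n\eta_iN_{X_i}$ for some coefficients with $\sum_i|\eta_i|\le D$;
- (ii) the realized value of $(J,Q)$ has probability at least $\alpha/(4mm_0)$;
- (iii) $X_0\in T_1$.

Among any $n+1$ vectors in $\mathbb R^D$, choose a basis of their span with maximal volume. By Cramer's rule, each remaining vector has coefficients of modulus at most one in this basis. So at most $D$ of the vectors lack a representation of type (i) in terms of the others. By exchangeability, (i) fails with probability at most $D/(n+1)\le\alpha/4$.

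Condition (ii) fails with probability at most $\alpha/4$, and (iii) has probability at least $\alpha$. All three hold with probability at least $\alpha/2$.

*Step 3: localization.* Suppose they hold. Take $x\in S$ and put $v=x-X_0$, so that $|v|\le\rho_0$. Both $X_i$ and $X_i-\tau v$ lie in $T$. By (6.1),
$$|N_{X_i}v|\le C_0(\sigma/\tau+\tau|v|^2).$$
By (i), the same bound holds for $|N_{X_0}v|$ with an extra factor $D$. For $\tau\le1$, (6.2) then gives
$$|v|^2\le C'(\sigma/\tau+\tau|v|^2).$$
With $\tau_0=\min(1,1/(2C'))$, we obtain $|v|^2\le2C'\sigma/\tau$. Also $S\subset T_1$, by (iii) and the choice of $\rho_0$. Now (ii) and (6.3) imply
$$P_{J,Q}(S)\le\frac{4mm_0}{\alpha}\,q(S)\le Cm(\sigma/\tau)^{k/2}=C(\tau\kappa_2)^{-k/2}.$$
Substituting in (6.4) proves the lemma. ∎

**Lemma 6.4.** *There are constants $c_2,C_2>0$ with the following property. If every $p_j=\mathcal N(\mu_j,\Sigma_j)$ has diagonal covariance and $ss'=C_2/\kappa_1$, then $a(s)+b(s')\ge c_2$.*

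*Proof.* Let $e$ be a coordinate vector. At a zero of the $C^1$ map $x\mapsto N_xe$ on $M_1$, the vector $e$ is tangent. The derivative in direction $e$ is then $-\mathrm{II}_x(e,e)\ne0$, so the zero set has surface measure zero. The projection of $q|_{T_1}$ onto $M_1$ has density bounded uniformly in $\sigma$. Hence there is a constant $\varepsilon>0$ with
$$\mathbb P\big(X\in T_1,\ \min_e|N_Xe|<\varepsilon\big)\le\alpha/4.\tag{6.5}$$

Let $\lambda_j^2$ be the largest entry of $\Sigma_j$, and let $e_j$ be the corresponding coordinate vector. Put $\lambda_*=c_*sm^{-1/k}$, with a small constant $c_*$ chosen below. At least one of the following cases holds.

*Case 1: $\mathbb P(X\in T_1,\lambda_J\le\lambda_*)\ge\alpha/2$.* Let $W=Y+sX$ and $R=2\sqrt{d/\alpha}$. By Markov's inequality, the event
$$\{X\in T_1,\ |W-\mu_J-sX|\le R\lambda_*\}$$
has probability at least $\alpha/4$. Replace $X$ by $X'$ while keeping $W$. By (6.3) and $c_jq_j\le q$, the probability becomes at most $Cm(R\lambda_*/s)^k$. This is at most $\alpha/8$ for small $c_*$. Pinsker's inequality gives $a(s)\ge2(\alpha/8)^2$.

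*Case 2: $\mathbb P(X\in T_1,\lambda_J>\lambda_*)\ge\alpha/2$.* Put $\theta=3C_0\sigma/\varepsilon$ and $C_2=3C_0/(c_*\varepsilon)$, so that $s'\lambda_*=\theta$. Let $v_j=\theta e_j$ if $\lambda_j>\lambda_*$, and $v_j=0$ otherwise.

Given $J$, the vector $s'Y$ is distributed as $\xi v_J$ plus an independent Gaussian, where $\xi\sim\mathcal N(0,1)$. Therefore $b(s')\ge I(\xi;W\mid J)$, where now $W=X+\xi v_J$.

The event $\{W-\xi v_J\in T\}$ has probability one. Replace $\xi$ by an independent copy $\xi'$ while keeping $W$. By (6.5), with probability bounded below we have
$$\lambda_J>\lambda_*,\qquad |N_Xe_J|\ge\varepsilon,\qquad 1\le|\xi-\xi'|\le2.$$
For small $\sigma_0$, the normal part of $(\xi-\xi')v_J$ then has length at least $3C_0\sigma>C_0(\sigma+4\theta^2)$. By (6.1), $W-\xi'v_J\notin T$. Pinsker's inequality gives $b(s')\ge c$. ∎

### 6.3. Lower Bounds in Theorems 3.1 and 3.2

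**Peak stiffness.** The claims are trivial when the relevant $\kappa_\nu$ is bounded. Otherwise we have
$$a(s)+b(s')\ge c\qquad\text{whenever }ss'=C/\kappa_\nu.\tag{6.6}$$
For $\nu=2$ and arbitrary sources, this follows from Lemmas 6.2 and 6.3 with $\tau=eC_1/\kappa_2$. For $\nu=1$ and diagonal Gaussians, it is Lemma 6.4. Taking $s=s'$ and applying Lemma 6.1 gives $1+L\ge c\sqrt{\kappa_\nu}$.

A fitted source of either type has $\operatorname{tr}(\Sigma_j^{-1}\operatorname{Cov}q_j)=d$. Since Gaussians maximize entropy at fixed covariance, $a(s)\le ds^2/2$. Take $s$ to be a sufficiently small constant in (6.6). Then $b(s')\ge c/2$ with $s'\asymp1/\kappa_\nu$, and Lemma 6.1 gives $1+L\ge c\kappa_\nu$.

If $p_j=q_j$, then $b=\Phi$. Lemmas 6.1 and 6.3 at $\tau=eC_1/\kappa_2$ give $1+L\ge c\kappa_2$.

**Total stiffness.** Take $s=s'=\sqrt{\tau_0}\le1$. The two time intervals in Lemma 6.1 do not overlap, so
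$$c_1\log_+(\tau_0\kappa_2/C_1)\le2d+d\Lambda .$$
For the unconditioned field, the right side becomes $2d+d\bar\Lambda+2\omega$.

**Unconditioned peak stiffness.** Put $\tau=C_1e^{1+2\omega/c_1}/\kappa_2$. If $\tau\le\tau_0$, then
$$c_1+2\omega\le\Phi(\tau)\le2d(1+\bar L)\sqrt\tau+2\omega .$$
If $\tau>\tau_0$, then $1+\bar L\ge1>\sqrt{\tau_0/\tau}$. In both cases $1+\bar L\ge c/\sqrt\tau$, as claimed. ∎

### 6.4. Upper Bounds in Theorems 3.1 and 3.2

**Lemma 6.5.** *Couple $\mathcal N(\mu,\Sigma)$ independently to a density $f$ with finite variance and $\sqrt f\in H^1(\mathbb R^d)$. Set*
$$V=\operatorname{tr}(\Sigma^{-1}\operatorname{Cov}f),\qquad F=4\int|\Sigma^{1/2}\nabla\sqrt f|^2 .$$
*The Jacobian of the velocity is symmetric in whitened coordinates, and*
$$\ell_t\le\min\Big\{2+4\sqrt{dV}+8\sqrt{dF},\ \frac{d+1}{t(1-t)}\Big\}.$$

*Proof.* An affine change of coordinates conjugates the Jacobian, so assume $\mu=0$ and $\Sigma=I$. Put $\varepsilon=(1-t)/t$, and let $\rho$ be the density of $W=Z_t/t=X+\varepsilon Y$. We have $u_t(z)=(\mathbb E[X\mid Z_t=z]-z)/(1-t)$. Differentiating the Gaussian kernel gives
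$$\nabla u_t(Z_t)=\frac{A-tI}{t(1-t)},\qquad A=\frac{\operatorname{Cov}(X\mid W)}{\varepsilon^2}=I+\varepsilon^2\nabla^2\log\rho(W).$$

Comparing the conditional mean with the estimators $W$ and $\mathbb EX$ shows that
$$\mathbb E\operatorname{tr}A\le\min(d,V/\varepsilon^2)\le\sqrt{dV}/\varepsilon.$$
Since $A\succeq0$, this proves $\ell_t\le(d+1)/(t(1-t))$. It also gives $\ell_t\le2+4\sqrt{dV}$ for $t\le1/2$.

For $t\ge1/2$, write $A-tI=(A-I)+(1-t)I$. Put one derivative on each factor of the convolution defining $\rho$. This yields
$$\int\|\nabla^2\rho\|\le\|\nabla f\|_1\,\frac{\sqrt d}{\varepsilon}\le\frac{\sqrt{dF}}\varepsilon.$$
Fisher information decreases under convolution, so $\int|\nabla\rho|^2/\rho\le\min(F,d/\varepsilon^2)\le\sqrt{dF}/\varepsilon$. Hence $\mathbb E\|A-I\|\le2\varepsilon\sqrt{dF}$, and
$$\ell_t\le\frac1t+\frac{2\sqrt{dF}}{t^2}\le2+8\sqrt{dF}.\qquad∎$$

Now consider Algorithm 1. Every point of $T$ lies within $2r$ of some $x_j$, and within $3r$ of boundedly many. Consequently $\chi_j=\sqrt{w_j}$ satisfies
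$$\sum_j\chi_j^2=1,\qquad\sum_j|\nabla\chi_j|^2\le C/r^2\quad\text{a.e. on }T.$$
Note that $\sigma\le r^\nu$ and $\sigma\le r\le C$. Define
$$S_j=r^2(I-N_{x_j})+r^{2\nu}N_{x_j}.$$

**Covariance.** On the support of $q_j$ we have $|z-x_j|\le3r$. By (6.1), also $|N_{x_j}(z-x_j)|\le Cr^\nu$. Hence $\operatorname{Cov}q_j\preceq CS_j$. Since $S_j=r^2I$ when $\nu=1$, both covariance types satisfy $\widehat\Sigma_j\preceq CS_j$.

**Fisher information.** The gradient $\nabla\sqrt q(z)$ lies in the range of $N_z$ almost everywhere on $T$, and $\int|\nabla\sqrt q|^2\le C/\sigma^2$. If $z\in\operatorname{supp}q_j$ and $v$ is a unit vector in that range, then (6.1) gives
$$v^\top S_jv\le r^2\|N_z-N_{x_j}\|^2+r^{2\nu}\le Cr^{2\nu}.$$
Also $\|S_j\|\le Cr^2$. Applying the product rule to $\sqrt{c_jq_j}=\chi_j\sqrt q$, we obtain
$$\sum_jc_j\int|\widehat\Sigma_j^{1/2}\nabla\sqrt{q_j}|^2\le C\Big(\frac{r^{2\nu}}{\sigma^2}+1\Big)\le C\beta^2.$$

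**Conclusion.** Apply Lemma 6.5 in each mode and average using Jensen's inequality. With $\Sigma_j=\widehat\Sigma_j$, we have $V_j=d$ and $\mathbb EF_J\le C\beta^2$, so $L\le C\beta$. With $\Sigma_j=\widehat\Sigma_j/\beta$, we have $V_j=d\beta$ and $\mathbb EF_J\le C\beta$, so $L\le C\sqrt\beta$. Finally,
$$\Lambda\le\int_0^1\min\Big(L,\frac{d+1}{t(1-t)}\Big)dt\le C(1+\log\beta).$$
Since $\beta\asymp1+\kappa_\nu$, all the upper bounds follow. ∎

### 6.5. Proof of Theorem 3.3

Constants in this subsection are absolute. Put $K=d(1+L)$, or $K=d(1+\bar L)$ in the unconditioned case with $\omega=0$. We may assume $K<\infty$. By Lemma 6.1, $a(s),b(s)\le Ks$. Let $\Delta=X-X'$.

*Step 1: the source is spread along chords of the target.* For a density $f$ and $v\ne0$, set
$$f_v(y)=\frac{f(y)}{\int_{\mathbb R}f(y+sv)\,ds}.$$
This is the conditional density along the line through $y$, in units of $v$.

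Fix $\lambda>0$. Put $\eta=4/\lambda$ and $\bar f(y)=\eta^{-1}\int_0^\eta f(y+sv)\,ds$. Where $f_v\ge\lambda$, we have $\bar f\le f/4$. By convexity of squared Hellinger distance,
$$\int_{\{f_v\ge\lambda\}}f\le4\big\|\sqrt f-\sqrt{\bar f}\big\|_2^2\le\frac4\eta\int_0^\eta\big\|\sqrt f-\sqrt{f(\cdot+sv)}\big\|_2^2\,ds.$$

Take $f=p_J$ and $v=\Delta$. Given $J$, the integrand is the squared distance between two independent copies of $\sqrt{f(\cdot-sX)}$. Its mean is at most twice the mean squared distance to any fixed element of $L^2$. Choose that element to be the square root of the density of $Y+sX$ given $J$. Since $\|\sqrt f-\sqrt g\|_2^2\le\mathrm{KL}(f\|g)$, the mean of the integrand is at most $2a(s)\le2Ks$. Thus
$$\mathbb P\big((p_J)_\Delta(Y)\ge\lambda\big)\le16K/\lambda.$$
Integrating this tail shows that $U=\log_+\big((p_J)_\Delta(Y)/(16K)\big)$ has $\mathbb EU\le1$.

*Step 2: choosing a scatter matrix.* In this step and the next, condition on $J=j$. Over positive definite $A$, minimize
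$$\Psi(A)=-\log\det A+\tfrac{d+1}2\,\mathbb E\log(1+|A\Delta|^2).$$
The minimum is attained. Indeed, $\Delta$ has a density, so there is $\delta>0$ such that $\mathbb P(|e\cdot\Delta|>\delta)\ge(d+\frac12)/(d+1)$ for all unit vectors $e$. For $\|A\|\ge1/\delta$, this gives
$$\Psi(A)\ge\tfrac12\log\|A\|+(d+\tfrac12)\log\delta.$$
For bounded $\|A\|$, the function diverges as $A$ becomes singular.

The value of $\Psi$ depends only on $A^\top A$, so we may differentiate along $(I+\varepsilon B)A$ for any matrix $B$. At the minimizer this yields
$$\mathbb E\,\xi\xi^\top=\frac I{d+1},\qquad \xi=\frac{A\Delta}{\sqrt{1+|A\Delta|^2}}.\tag{6.7}$$

*Step 3: from lines to volume.* For a basis $v_1,\dots,v_d$, write $Y=\sum_i\zeta_iv_i$. The chain rule gives $h(\zeta)\ge\sum_ih(\zeta_i\mid\zeta_{-i})$. Equivalently,
$$h(p_j)\ge\log|\det(v_1,\dots,v_d)|-\sum_i\mathbb E_Y\log(p_j)_{v_i}(Y).\tag{6.8}$$

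Take independent copies $\Delta_1,\dots,\Delta_d$, with corresponding vectors $\xi_i$. Reweight their joint law by $\det(\xi_1,\dots,\xi_d)^2/N$. Expanding the determinant and using (6.7) shows two facts. The normalizing constant is $N=d!/(d+1)^d\ge e^{-d}$. Each $\Delta_i$ has density $(d+1)|\xi_i|^2/d$ relative to its original law.

Nonnegativity of relative entropy shows that the reweighted mean of $\log|\det(\xi_1,\dots,\xi_d)|$ is at least $\frac12\log N\ge-d/2$. Moreover,
$$\log|\det(\Delta_1,\dots,\Delta_d)|=\log|\det(\xi_1,\dots,\xi_d)|-\log\det A+\tfrac12\sum_i\log(1+|A\Delta_i|^2).$$
Average (6.8), with $v_i=\Delta_i$, under the reweighted law. The result is
$$\begin{aligned}
h(p_j)\ge{}&-\tfrac d2-\log\det A+\tfrac{d+1}2\mathbb E\big[|\xi|^2\log(1+|A\Delta|^2)\big]\\
&-d\log(16K)-(d+1)\mathbb E[U\mid J=j].
\end{aligned}$$
Since $(1-|\xi|^2)\log(1+|A\Delta|^2)\le1$, we conclude that
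$$\Psi(A)\le h(p_j)+d\log(CK)+(d+1)\mathbb E[U\mid J=j].$$

*Step 4: the mixture.* The quantity $\Psi(A)-\log\gamma_d$ is the average over $X'$ of the cross-entropy of $q_j$ against $g_{X',A}$. Choose a center that does at least as well as this average, and call the resulting density $g_j$. Stirling's formula gives $\gamma_d\ge(c\sqrt d)^d$. By convexity of relative entropy and $\mathbb EU\le1$,
$$dD_m(q)\le\sum_jc_j\mathrm{KL}(q_j\|g_j)\le h(Y\mid J)-h(X\mid J)+d\log(CK/\sqrt d).$$
Exchange $X$ and $Y$, using the bound on $b$, and add the two inequalities. The entropies cancel, leaving
$$D_m(q)+D_m(p)\le2\log(CK/\sqrt d).$$
This is the claimed bound.

*Step 5: sharpness.* Let $d=m=1$ and $q=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$, with $\sigma\le1$. Every Cauchy density satisfies $g(x)g(x+2)\le(2\pi)^{-2}$, so the cross-entropy of $q$ against it is at least $\log2\pi$. Since $h(q)\le\log\sigma+C$, we get $D_1(q)\ge\log(1/\sigma)-C$.

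A Gaussian source of variance $\sigma$ has $V\le2/\sigma$ and $F\le1/\sigma$ in Lemma 6.5. Thus $L\le C\sigma^{-1/2}$. Letting $\sigma\to0$ rules out every coefficient larger than $1/2$. ∎

### 6.6. The Worst-Case Lipschitz Constant

**Proposition 6.6.** *Suppose $q$ takes values in $\{0\}\cup[q_-,q_+]$ almost everywhere, where $0<q_-\le q_+<\infty$. Then every admissible coupling with finitely many modes has $\int_0^1\operatorname{Lip}(\bar u_t)\,dt=\infty$.*

*Proof.* Otherwise, Grönwall's inequality makes the flow bi-Lipschitz on all of $[0,1]$, and it transports the marginals as in Lemma 6.1. By change of variables, the density $\rho_{1/2}$ of $Z_{1/2}$ takes values in $\{0\}\cup[\delta,\infty)$ almost everywhere, for some $\delta>0$.

But $\rho_{1/2}$ is a finite sum of convolutions of an integrable function with a bounded one, so it is continuous. The open null set $\{0<\rho_{1/2}<\delta\}$ is therefore empty. Since $\mathbb R^d$ is connected, either $\rho_{1/2}=0$ everywhere or $\rho_{1/2}\ge\delta$ everywhere. Neither is possible for a probability density. ∎
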